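\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uu}{\mathbb{U}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp evaluation thresholds for second-order simplex gradients under independent random failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A smooth function of $n$ variables, whose value at a reference point is known, is evaluated on one batch of points within distance $\Delta$. Each evaluation succeeds independently with probability $q$. For fixed $q$ and $n\to\infty$, we prove that the batch size needed to approximate the gradient with error $O(\Delta^2)$ is $(1+o(1))n/\gamma(q)$, where $\gamma$ is an explicit function with four regimes. The lower bound covers every sample set and every approximation technique, linear or not. The overdetermined generalized centred simplex gradient, taken over the surviving pairs, attains this threshold if and only if $q\geq3/4$. As $q$ decreases, the threshold is attained with three points per line, then four points per line and, for $q\leq1-1/\sqrt3$, points on an algebraic curve. Moreover, with $1+\eps$ times the threshold number of points, the error bound is with high probability that of the best failure-free centred simplex gradient, up to a factor depending only on $q$ and $\eps$. This factor is large, and the sample sets that achieve it are not explicit.
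\end{abstract}

\section{Introduction}\label{sec:intro}

Derivative-free optimization (DFO) is concerned with objective functions that can be accessed only through their values \cite{AH,CSV}. Many DFO algorithms approximate a gradient at each iteration by sending a batch of sample points to a simulator. It is common for part of the batch to return nothing, because a simulation crashes or misses its deadline \cite{AH,BP}.

When nothing fails, the \emph{centred simplex gradient} approximates a gradient in $\R^n$ from $n$ pairs of opposite points, with error $O(\Delta^2)$ in the sampling radius $\Delta$ \cite{Kelley}. Hare, Jarry-Bolduc and Planiden \cite{HJP} introduced the \emph{generalized centred simplex gradient (GCSG)}, which accepts any number $m$ of pairs. If the directions, scaled to the unit ball, form a matrix $\widehat S$ of rank $n$, and the Hessian has Lipschitz constant $L$, then their error bound is
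\begin{equation}\label{eq:HJP}
\frac{L\sqrt m}{6}\big\|(\widehat S^\top)^\dagger\big\|\Delta^2.
\end{equation}
This quantity is never below $L\sqrt n\Delta^2/6$, its value for $n$ orthonormal directions. Extra points therefore cannot improve the bound, but they can protect it against failures. This raises two questions. How many extra points are needed, and are opposite pairs the right way to place them?

Several earlier works use redundancy in this setting. Bartan and Pilanci \cite{BP} encode the directions of centred differences with a polar code, treating each pair as one unit. Choromanski et al.\ \cite{Choro} obtain first-order gradients from corrupted values by robust regression, and Liu and Roberts \cite{LR} apply robust estimators to repeated evaluations. Lagrange coded computing \cite{LCC}, applied to a quadratic function and the $2n$ points of a centred set, gives a batch of which any $4n-1$ points suffice for second-order accuracy. However, it relies on interpolation of high degree, which is badly conditioned \cite{Pan}. The stabilized codes of \cite{FC} have polynomial condition bounds when the number of failures is fixed, whereas here a positive fraction of the batch fails.

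Our first goal is to answer both questions when each evaluation succeeds independently with probability $q$. We show that there is a sharp threshold, in the manner of a channel capacity. With fewer than $(1-\eps)n/\gamma(q)$ points, second-order accuracy is impossible except with exponentially small probability, whatever the sample set and the technique. With $(1+\eps)n/\gamma(q)$ well-chosen points, it is achieved except with exponentially small probability. Table \ref{tab:cap} gives the threshold. The GCSG over the surviving pairs needs about $2n/q^2$ points, so it is asymptotically optimal precisely when at most one quarter of the evaluations fail on average. At $q=1/4$, for instance, it needs about $32n$ points and the threshold is $12n$.

\begin{table}[ht]\centering
\caption{Evaluations per variable needed for a second-order gradient, as $n\to\infty$}\label{tab:cap}
\medskip
\renewcommand{\arraystretch}{1.3}
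\begin{tabular}{|l||l|l|}\hline
Success probability&$1/\gamma(q)$&An optimal geometry\\\hline
$3/4\leq q<1$&$2/q^2$&opposite pairs (GCSG)\\\hline
$(8-\sqrt{10})/9\leq q\leq3/4$&$3/(3q^2-2q^3)$&three points per line\\\hline
$1-1/\sqrt3\leq q\leq(8-\sqrt{10})/9$&$4/(6q^2-8q^3+3q^4)$&four points per line\\\hline
$0<q\leq1-1/\sqrt3$&$3/q$&points on an algebraic curve\\\hline
\end{tabular}
\end{table}

Our second goal is to reach the threshold without losing the error bound \eqref{eq:HJP}. The last row of Table \ref{tab:cap} is the difficult one. For any fixed $\Lambda$ and $\eps$ and all large $n$, we construct $\Lambda n$ points such that \emph{every} subset of $(3+\eps)n$ of them gives a gradient with error $O(\sqrt n(L\Delta^2+\eta/\Delta))$. Here $\eta$ is the noise level, and the implied constant does not depend on $n$.

The lower bound uses Kneser's theorem for products of codes, due to Mirandola and Z\'emor \cite{MZ}, and the classical decomposition of the subsets of a matroid by external activity \cite{Crapo}. The construction borrows multiplicative codes on curves from \cite{Goppa,CC}, surfaces modelled on cubic expander graphs from Buser \cite{Buser}, and the comparison between spectral gap and degree from Yang and Yau \cite{YY}. We use these to show that most entries of a codeword have comparable size. Kashin's theorem \cite{Kashin} then gives a bound that is free of the dimension.

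The paper proceeds as follows. Section \ref{sec:prel} fixes the model and identifies the subspace on which a set of points gives second-order accuracy. Section \ref{sec:lower} bounds the dimension of that subspace under random failures. Section \ref{sec:stable} constructs stable sample sets. Section \ref{sec:main} proves the threshold (Theorem \ref{thm:main}) and applies it to independent random sampling. Section \ref{sec:conclusion} discusses limitations and open questions.

\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $A^\dagger$ for the Moore--Penrose pseudoinverse. For subspaces $V,W\subseteq\R^m$, the space $VW$ is the span of the entrywise products of a vector in $V$ and a vector in $W$, and $V^2=VV$. We denote by $\mathcal Q$ the set of polynomials $P(x)=g^\top x+Q(x)$ on $\R^n$, where $Q$ is a quadratic form.

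Throughout, $\nabla^2f$ is $L$-Lipschitz on the closed ball of radius $\Delta$ about $x^0$. A successful evaluation returns $f(x)$ with an error of at most $\eta\geq0$. The value $f(x^0)$ is known to the same accuracy.

\begin{df}[Sample pattern]
A \emph{sample pattern} is an ordered set $\langle d^1,\ldots,d^N\rangle$ in the closed unit ball of $\R^n$, with repetitions allowed. The function is evaluated at the points $x^0+\Delta d^i$, and the \emph{survivor set} $T\subseteq\{1,\ldots,N\}$ contains the indices of the successful evaluations. We denote by $S_T$ the matrix with columns $d^i$, $i\in T$, and by $\delta^s_T$ the vector of observed values of $f(x^0+\Delta d^i)-f(x^0)$, $i\in T$. For $q\in(0,1)$, we call $T$ \emph{$q$-random} if it contains each index independently with probability $q$.
\end{df}

Failures break up opposite pairs, so we need a version of the GCSG that does not rely on symmetry. We obtain it by eliminating the Hessian from quadratic regression \cite{CSV}.

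\begin{df}[Projected simplex gradient]
Let $\Pi_T$ be the orthogonal projector of $\R^T$ onto the space of \emph{relations}
\[
\Big\{c\in\R^T:\sum_{i\in T}c_id^i(d^i)^\top=0\Big\}.
\]
The \emph{recoverable subspace} $\uu(T)\subseteq\R^n$ is the range of $S_T\Pi_T$. The \emph{projected simplex gradient} is
\[
\nabla^pf(T)=\Delta^{-1}\big(\Pi_TS_T^\top\big)^\dagger\,\Pi_T\delta^s_T.
\]
\end{df}

The relations form the kernel of the entrywise square of $S_T^\top S_T$, so $\nabla^pf(T)$ costs $O(n^3)$ operations when $N=O(n)$. If $T$ consists of opposite pairs, then $\Pi_TS_T^\top=S_T^\top$ and $\nabla^pf(T)$ is the GCSG. Adding one index to $T$ enlarges the space of relations by at most one dimension. Hence,
\begin{equation}\label{eq:lip}
\dim\uu(T)\leq\dim\uu(T\cup\{i\})\leq\dim\uu(T)+1.
\end{equation}

\begin{df}[Stability]
The set $T$ is \emph{$K$-stable} if
\[
\|\nabla P(0)\|\leq K\Big(\sum_{i\in T}P(d^i)^2\Big)^{1/2}\quad\text{for all }P\in\mathcal Q.
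\]
\end{df}

The next proposition shows that $\uu(T)$ is exactly the set of directions in which second-order accuracy is possible.

\begin{prop}\label{prop:error}
For every sample pattern and every survivor set $T$, the following hold.
\begin{itemize}
\item[(a)] $\displaystyle\|\nabla^pf(T)-\Proj_{\uu(T)}\nabla f(x^0)\|\leq\sqrt{|T|}\,\big\|(\Pi_TS_T^\top)^\dagger\big\|\Big(\frac{L\Delta^2}{6}+\frac{2\eta}{\Delta}\Big)$.
\item[(b)] If $T$ is $K$-stable, then $\uu(T)=\R^n$ and $\|(\Pi_TS_T^\top)^\dagger\|\leq K$.
\item[(c)] If $v\notin\uu(T)$, then there are $c>0$ and a matrix $H$ with the following property. For every $\Delta$, any approximation of $v^\top\nabla f(x^0)$ computed from the exact values at $x^0$ and the surviving points has error at least $c\Delta$ on some quadratic function with Hessian $\pm H$.
\end{itemize}
\end{prop}
\begin{proof}
The kernel of $\Pi_T$ consists of the vectors $(Q(d^i))_{i\in T}$, with $Q$ a quadratic form. By Taylor's theorem, $\Pi_T\delta^s_T=\Delta\Pi_TS_T^\top\nabla f(x^0)+\Pi_T\xi$, where $|\xi_i|\leq L\Delta^3/6+2\eta$. Since $(\Pi_TS_T^\top)^\dagger\Pi_TS_T^\top$ is the projector onto $\uu(T)$, we obtain (a).

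Minimizing over $Q$ in the definition of stability gives $\|g\|\leq K\|\Pi_TS_T^\top g\|$ for all $g$. This proves (b).

For (c), choose $g\perp\uu(T)$ with $v^\top g\neq0$. Then $\Pi_TS_T^\top g=0$, so some $P(x)=g^\top x+Q(x)$ vanishes at every $d^i$, $i\in T$. The two functions $\pm\Delta^2P((x-x^0)/\Delta)$ produce identical data. Their Hessians are $\pm\nabla^2Q$ and their gradients at $x^0$ are $\pm\Delta g$. We may take $c=|v^\top g|$.
\end{proof}

\begin{df}[Capacity]
Let $\pi_m=\Pr[\Bin(m,q)\geq2]$. The \emph{capacity} is
\[
\gamma=\gamma(q)=\max\Big\{\frac{\pi_2}{2},\frac{\pi_3}{3},\frac{\pi_4}{4},\frac q3\Big\}.
\]
We also set $\beta=\gamma/q$, so that $\beta\geq1/3$.
\end{df}

We have $\pi_2=q^2$, $\pi_3=3q^2-2q^3$ and $\pi_4=6q^2-8q^3+3q^4$. The ranges in Table \ref{tab:cap} follow from the identities
\begin{align*}
\frac{\pi_2}{2}-\frac{\pi_3}{3}&=\frac{q^2(4q-3)}{6},&
\frac{\pi_3}{3}-\frac{\pi_4}{4}&=\frac{q^2(16q-9q^2-6)}{12},\\
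\frac{\pi_3}{3}-\frac q3&=\frac{q(2q-1)(1-q)}{3},&
\frac{\pi_4}{4}-\frac q3&=\frac{q(3q-2)(3q^2-6q+2)}{12}.
\end{align*}

\section{A lower bound for every sample set}\label{sec:lower}

In this section, we prove that no sample pattern recovers more than $\gamma$ dimensions per evaluation on average. The statement makes no reference to $n$, so it covers the underdetermined case as well as the overdetermined one.

\subsection{Two binomial inequalities}

The first lemma handles points on a common line through $x^0$, and the second handles every other configuration. In both proofs, $\omega=q/(1-q)$.

\begin{lem}\label{lem:line}
For every $m\geq1$, we have $\pi_m\leq\gamma m$.
\end{lem}
\begin{proof}
For $m\leq4$, this is immediate. Let $m\geq5$ and $p_i=\Pr[\Bin(m,q)=i]$. Then
\[
mq-3\pi_m\geq p_1-p_2+p_4+2p_5.
\]
Set $t=(m-1)\omega/4$. Since $(m-2)\omega\geq3t$, $(m-3)\omega\geq2t$ and $(m-4)\omega\geq t$, we have
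\[
\frac{p_1+p_4+2p_5}{p_2}\geq\frac1{2t}+\frac{t^2}{2}+\frac{t^3}{5}
=7\cdot\frac1{14t}+2\cdot\frac{t^2}{4}+\frac{t^3}{5}
\geq\frac{10}{(80\cdot14^7)^{1/10}}>1,
\]
by the arithmetic--geometric mean inequality. Therefore, $\pi_m<mq/3\leq\gamma m$.
\end{proof}

\begin{lem}\label{lem:block}
Let $k\geq2$ and $m\geq0$ be integers and let $Y\sim\Bin(m,q)$. Then
\[
\E\min\{k,Y\}\leq\beta\,(2k-1+\E Y).
\]
\end{lem}
\begin{proof}
Define $G(y)=2k-1+y-3\min\{k,y\}$. The right side minus the left side equals
\begin{equation}\label{eq:diff}
\beta\,\E G(Y)+(3\beta-1)\,\E\min\{k,Y\}.
\end{equation}
We have $G(k-2)=3$, $G(k-1)=1$, $G(k)=-1$ and $G(k+2)=1$, and $G$ is nonnegative at every integer other than $k$. If $m<k$, then \eqref{eq:diff} is nonnegative. Suppose that $m=k+j$ with $j\geq0$, and let $p_i=\Pr[Y=i]$. Since $\E\min\{k,Y\}\geq2p_k$, the quantity \eqref{eq:diff} is at least
\[
p_k\big(\beta(\varrho+5)-2\big),\qquad\text{where }\varrho=\frac{p_{k-1}+3p_{k-2}+p_{k+2}}{p_k}.
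\]
It remains to show that $\beta(\varrho+5)\geq2$. With $t=(j+1)\omega/k$, we have
\[
\varrho=\frac1t+\frac{3}{t^2}\cdot\frac{k-1}{k}\cdot\frac{j+1}{j+2}
+t^2\cdot\frac{k^2}{(k+1)(k+2)}\cdot\frac{j(j-1)}{(j+1)^2}.
\]

Suppose that $j\geq2$. The factors involving $k$ and $j$ are smallest at $k=j=2$. Bounding the convex function $1/t+9/(8t^2)$ by its tangent at $t=9/4$, we find
\[
\varrho\geq\frac1t+\frac{9}{8t^2}+\frac{2t^2}{27}
\geq\frac{14}{9}-\frac{32t}{81}+\frac{2t^2}{27}
=\frac{250}{243}+\frac{2}{27}\Big(t-\frac83\Big)^2>1.
\]
This suffices, because $\beta\geq1/3$.

Suppose that $j\leq1$. Then $\varrho\geq\omega^{-1}+\omega^{-2}=(1-q)/q^2$, so it suffices to show that $\beta(5q^2-q+1)\geq2q^2$. For $q\geq3/4$, we use $\beta\geq q/2$, and the claim reduces to $5q(1-q)\leq1$, which is true. For $q\leq3/4$, we use $\beta\geq q(3-2q)/3$, and the claim reduces to
\[
3-11q+17q^2-10q^3\geq0.
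\]
This cubic is decreasing, as its derivative has negative discriminant, and it equals $3/32$ at $q=3/4$.
\end{proof}

\subsection{The dimension of the recoverable subspace}

We use the following form of Kneser's theorem.

\begin{thm}\emph{\cite[Theorem 3.3 and (6)]{MZ}}\label{thm:kneser}
Let $V\subseteq\R^m$ be a nonzero subspace. Suppose that $V^2$ is not the direct sum of two subspaces supported on complementary nonempty sets of coordinates. Then $\dim V^2\geq2\dim V-1$.
\end{thm}

We also use McDiarmid's inequality \cite{McD}: if a function of $N$ independent variables changes by at most $1$ when one variable changes, then it exceeds its mean by $t\geq0$ or more with probability at most $\exp(-2t^2/N)$.

The configurations that produce second-order information may overlap inside a sample pattern in an arbitrary way. We separate them by conditioning on the span of the surviving matrices $d^i(d^i)^\top$. Enough randomness remains after this conditioning for the two lemmas to apply.

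\begin{thm}\label{thm:converse}
Let $\langle d^1,\ldots,d^N\rangle$ be any sample pattern and let $T$ be $q$-random. Then
\[
\E\dim\uu(T)\leq\gamma N,
\]
and $\Pr[\dim\uu(T)\geq\gamma N+t]\leq\exp(-2t^2/N)$ for all $t\geq0$.
\end{thm}
\begin{proof}
The second claim follows from the first, \eqref{eq:lip} and McDiarmid's inequality. Zero vectors do not affect $\uu(T)$, so we assume that every $d^i$ is nonzero. Set $A_i=d^i(d^i)^\top$. For an index set $I$, write $\mathcal A(I)=\Span\{A_i:i\in I\}$. Define the closure of $T$ by
\[
\overline T=\{i\in\{1,\ldots,N\}:A_i\in\mathcal A(T)\}.
\]

Fix a possible value $F$ of $\overline T$. Choose a partition of $F$ into as many nonempty blocks $F_1,\ldots,F_s$ as possible, subject to
\begin{equation}\label{eq:direct}
\mathcal A(F)=\mathcal A(F_1)\oplus\cdots\oplus\mathcal A(F_s).
\end{equation}
Set $T_j=T\cap F_j$, $r_j=\dim\mathcal A(F_j)$ and $k_j=\dim\Span\{d^i:i\in F_j\}$. The event $\overline T=F$ is the intersection of the independent events
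\begin{equation}\label{eq:events}
T\subseteq F,\qquad\mathcal A(T_j)=\mathcal A(F_j)\quad(j=1,\ldots,s).
\end{equation}
On this event, \eqref{eq:direct} shows that every relation on $T$ is a sum of relations on the sets $T_j$. The relations on $T_j$ form a space of dimension $|T_j|-r_j$, and $\uu(T_j)$ lies in a space of dimension $k_j$. Hence,
\begin{equation}\label{eq:sum}
\dim\uu(T)\leq\sum_{j=1}^sX_j,\qquad\text{where }X_j=\min\{k_j,|T_j|-r_j\}.
\end{equation}
We claim that, for every $j$,
\begin{equation}\label{eq:claim}
\E\big[X_j\,\big|\,\overline T=F\big]\leq\beta\,\E\big[|T_j|\,\big|\,\overline T=F\big].
\end{equation}

Suppose that $k_j=1$, so that $r_j=1$. Let $m=|F_j|$. By \eqref{eq:events}, the conditional law of $|T_j|$ is $\Bin(m,q)$ conditioned to be positive. The two expectations in \eqref{eq:claim} are therefore $\pi_m$ and $mq$, each divided by $1-(1-q)^m$. Lemma \ref{lem:line} gives \eqref{eq:claim}.

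Suppose that $k_j\geq2$. Let $V=\{(g^\top d^i)_{i\in F_j}:g\in\R^n\}$. Then $\dim V=k_j$, and the restriction of $V^2$ to any $I\subseteq F_j$ has dimension $\dim\mathcal A(I)$. A decomposition of $V^2$ as in Theorem \ref{thm:kneser} would thus split $F_j$ into two blocks, contrary to the choice of the partition. Consequently,
\[
r_j\geq2k_j-1.
\]
We now condition further, on the greedy basis
\[
B(T)=\big\{i\in T:A_i\notin\mathcal A(\{l\in T:l<i\})\big\},
\]
which determines $\overline T$. Let $B$ be a possible value of $B(T)$ with $\mathcal A(B)=\mathcal A(F)$, and set
\[
J=\big\{i\notin B:A_i\in\mathcal A(\{l\in B:l<i\})\big\}.
\]
Scanning the indices in increasing order shows that $B(T)=B$ if and only if $B\subseteq T\subseteq B\cup J$. Given this event, the indices of $J$ belong to $T$ independently with probability $q$. Moreover, $|B\cap F_j|=r_j$ by \eqref{eq:direct}. Thus $|T_j|=r_j+Y$ and $X_j=\min\{k_j,Y\}$, where $Y\sim\Bin(|J\cap F_j|,q)$. By Lemma \ref{lem:block},
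\[
\E[X_j\mid B(T)=B]\leq\beta(2k_j-1+\E Y)\leq\beta\,\E\big[|T_j|\,\big|\,B(T)=B\big].
\]
Averaging over $B$ gives \eqref{eq:claim}.

Finally, we sum \eqref{eq:claim} over $j$, apply \eqref{eq:sum} and average over $F$. The result is $\E\dim\uu(T)\leq\beta\,\E|T|=\gamma N$.
\end{proof}

\section{Stable sample sets}\label{sec:stable}

We now turn to constructions. The following example shows the origin of the term $q/3$ in the capacity.

\begin{ex}\label{ex:curve}
Let $u(t)=(1,t,\ldots,t^{n-1})^\top$ and $\tau(t)=t^n$, and take sample points on the curve $\tau(t)u(t)$. For $P(x)=g^\top x+Q(x)$, we have
\[
\frac{P(\tau(t)u(t))}{\tau(t)}=g^\top u(t)+\tau(t)Q(u(t)).
\]
This is a polynomial of degree at most $3n-2$ whose first $n$ coefficients are the entries of $g$. Hence, any $3n-1$ points with distinct nonzero parameters give $\uu(T)=\R^n$.
\end{ex}

Example \ref{ex:curve} recovers $g$ by solving a real Vandermonde system, and it offers no useful control of $K$. We keep its algebra and replace the polynomials by functions on a Riemann surface of large genus.

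\subsection{A substitute for polynomials}

The goal of this subsection is the proposition below. Properties (a) and (b) say that $W_a$ behaves like the polynomials of degree at most $a$. Property (c) is a quantitative version of the fact that such a polynomial has at most $a$ roots.

\begin{prop}\label{prop:flat}
For every $\theta\in(0,1)$, there is $\kappa\geq1$ such that, for every integer $R\geq12/\theta$, there are subspaces $W_a\subseteq\R^R$, indexed by the real numbers $a\in[0,R)$, with the following properties.
\begin{itemize}
\item[(a)] $W_a\subseteq W_b$ if $a\leq b$, and $W_aW_b\subseteq W_{a+b}$ if $a+b<R$.
\item[(b)] $\dim W_a\geq a-\theta R$.
\item[(c)] For every nonzero $w\in W_a$, there is $\lambda>0$ such that $|w_i|<\lambda$ for at most $a+\theta R$ indices, and $|w_i|>\kappa\lambda$ for at most $\theta R$ indices.
\end{itemize}
\end{prop}

We require two known results.

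\begin{thm}\emph{\cite[Theorem 5.5 and its proof]{MSS}}\label{thm:graph}
For every $M=6\cdot2^j$, $j\geq0$, there is a connected $3$-regular bipartite graph on $M$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt2$.
\end{thm}

\begin{thm}\emph{\cite[Section 9, Lemma 2]{FS}}\label{thm:HL}
There is an absolute constant $C$ such that every harmonic function $\chi$ on a planar disc of radius $1$ and centre $t_0$ satisfies $|\chi(t_0)|^{1/2}\leq C\int|\chi|^{1/2}$, where the integral is over the disc with respect to area.
\end{thm}

Take a graph from Theorem \ref{thm:graph}. By K\"onig's theorem, its edges split into three perfect matchings, which we call colours $1$, $2$ and $3$. For each vertex $v$, take a copy of the Riemann sphere, called a \emph{sheet}, and cut it along the real segments $I_1=[3,4]$, $I_2=[5,6]$ and $I_3=[7,8]$. For each edge $vv'$ of colour $j$, glue the upper side of $I_j$ on each of the sheets $v,v'$ to the lower side of $I_j$ on the other.

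The result is a compact connected Riemann surface $\Sigma$. It covers the sphere $M$ times with $3M$ simple branch points, so its genus is $M/2+1$ by the Riemann--Hurwitz formula \cite{Forster}. Complex conjugation on each sheet respects the gluing and defines an antiholomorphic involution $\iota$ of $\Sigma$.

Let $D_v$ be the disc $|t|<2$ on sheet $v$. Let $\mu$ be area measure on the union of these discs, scaled so that each disc has mass $1$. Recall that the Dirichlet integral $\int|\nabla\psi|^2$ depends only on the conformal structure.

\begin{lem}\label{lem:poincare}
There is an absolute constant $C_0$ such that every Lipschitz function $\psi:\Sigma\to\R$ that vanishes on a set of $\mu$-measure at least $M/2$ satisfies
\[
\int\psi^2\,d\mu\leq C_0\int_\Sigma|\nabla\psi|^2.
\]
\end{lem}
\begin{proof}
Let $\psi_v$ and $s_v$ be the mean and the variance of $\psi$ on $D_v$. For an edge $e=vv'$, let $\Sigma_e$ consist of the two cut sheets and the open seams that join them along the cut belonging to $e$. This is a connected open surface that depends only on the colour of $e$. Apply the usual Poincar\'e inequality on a fixed connected, smoothly bounded and relatively compact subdomain of $\Sigma_e$ that contains $D_v\cup D_{v'}$. We obtain
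\[
s_v+s_{v'}+\tfrac12(\psi_v-\psi_{v'})^2=\min_{y\in\R}\int_{D_v\cup D_{v'}}(\psi-y)^2\,d\mu\leq C\int_{\Sigma_e}|\nabla\psi|^2,
\]
with $C$ absolute. Let $\overline\psi$ be the $\mu$-mean of $\psi$. Using the eigenvalue bound, and the fact that each sheet lies in three of the sets $\Sigma_e$, we have
\begin{align*}
\int(\psi-\overline\psi)^2\,d\mu&=\sum_vs_v+\sum_v(\psi_v-\overline\psi)^2\\
&\leq\sum_vs_v+\frac{1}{3-2\sqrt2}\sum_{vv'}(\psi_v-\psi_{v'})^2\leq C'\int_\Sigma|\nabla\psi|^2,
\end{align*}
with $C'$ absolute. The vanishing hypothesis and the Cauchy--Schwarz inequality give $M\overline\psi^{\,2}\leq\frac12\int\psi^2\,d\mu$. Hence, $\int\psi^2\,d\mu\leq2\int(\psi-\overline\psi)^2\,d\mu$.
\end{proof}

\begin{lem}\label{lem:log}
There is an absolute constant $C_1$ such that, for every nonzero meromorphic function $\phi$ on $\Sigma$ with at most $R$ poles, counted with multiplicity, there is $y_0\in\R$ with
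\[
\int\big|\log|\phi|-y_0\big|^{1/2}\,d\mu\leq C_1\sqrt{RM}.
\]
\end{lem}
\begin{proof}
We may assume that $\phi$ is not constant. Let $y_0$ be a $\mu$-median of $\log|\phi|$. For $y>0$, define
\[
\Psi(z)=\min\big\{\max\{\log|z|-y_0,0\},\,y\big\}.
\]
This function is Lipschitz on the sphere and has Dirichlet integral $2\pi y$. Since $\phi$ is a holomorphic map of degree at most $R$, the Dirichlet integral of $\Psi\circ\phi$ is at most $2\pi yR$. Lemma \ref{lem:poincare} gives
\[
y^2\,\mu\{\log|\phi|\geq y_0+y\}\leq2\pi C_0yR.
\]
The same argument applies to $1/\phi$. Therefore, $\mu\{|\log|\phi|-y_0|\geq y\}\leq4\pi C_0R/y$, and
\[
\int\big|\log|\phi|-y_0\big|^{1/2}\,d\mu\leq\int_0^\infty\min\Big\{M,\frac{4\pi C_0R}{z^2}\Big\}\,dz=4\sqrt{\pi C_0RM}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flat}]
Choose $M=6\cdot2^j$ with $\theta R/4<M\leq\theta R/2$, and set $\nu=\lceil R/M\rceil$. Then $\nu\leq5/\theta$ and $R\leq\nu M\leq2R$. Mark the points $1/\nu,2/\nu,\ldots,1$ on every sheet, and keep any $R$ of them as \emph{nodes}.

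Let $\mathcal L_a$ be the real vector space of meromorphic functions $\phi$ on $\Sigma$ that satisfy $\phi\circ\iota=\overline\phi$ and have poles only at the $M$ points at infinity, each of order at most $\lfloor a/M\rfloor$. These functions are real at the nodes. Let $W_a$ be the space of their vectors of values at the nodes. Property (a) follows from $\lfloor a/M\rfloor+\lfloor b/M\rfloor\leq\lfloor(a+b)/M\rfloor$.

The space $\mathcal L_a$ is the fixed space of the antilinear involution $\phi\mapsto\overline{\phi\circ\iota}$ on the complex space defined by the same pole conditions. Its real dimension thus equals the dimension of that complex space. By the Riemann--Roch theorem \cite{Forster},
\[
\dim\mathcal L_a\geq M\lfloor a/M\rfloor+1-(M/2+1)\geq a-3M/2\geq a-\theta R.
\]
A nonzero element of $\mathcal L_a$ has at most $a<R$ zeros, so evaluation at the nodes is injective. This proves (b).

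For (c), let $\phi\in\mathcal L_a$ be nonzero and take $y_0$ from Lemma \ref{lem:log}. The constants $C_2,C_3,C_4$ below depend only on $\theta$. Let $z_v$ be the number of zeros of $\phi$ in $D_v$, with multiplicity, and set
\[
J_v=z_v+\int_{D_v}\big|\log|\phi|-y_0\big|^{1/2}\,d\mu.
\]
We have $\sum_vJ_v\leq R+C_1\sqrt{RM}$ and $R<4M/\theta$. By Markov's inequality, there is $C_2$ such that $J_v>C_2$ for at most $\theta M/2$ sheets. These sheets contain at most $\theta R$ nodes. We call the other sheets \emph{good}.

On a good sheet, let $t_1,\ldots,t_{z_v}$ be the zeros in $D_v$. Since $D_v$ contains no pole,
\[
\log|\phi(t)|-y_0=\chi(t)+\sum_{l=1}^{z_v}\log|t-t_l|,
\]
where $\chi$ is harmonic on $D_v$. The integral of $|\log|t-t_l||^{1/2}$ over $D_v$ is bounded by an absolute constant. As the square root is subadditive and $J_v\leq C_2$, we obtain $\int_{D_v}|\chi|^{1/2}\,d\mu\leq C_3$. Every node of the sheet is the centre of a disc of radius $1$ inside $D_v$, so Theorem \ref{thm:HL} gives $|\chi|\leq C_4$ at these nodes. It follows that
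\[
\log|\phi(t)|\leq y_0+C_4+C_2\log3
\]
at every node of a good sheet. If, in addition, no zero lies at distance less than $1/(2\nu)$ from the node, then
\[
\log|\phi(t)|\geq y_0-C_4-C_2\log(10/\theta).
\]
Each zero is this close to at most one node, so the second bound fails for at most $a$ nodes of good sheets. Define $\log\lambda$ to be the lower bound and $\log(\kappa\lambda)$ to be the upper bound. Then $\kappa$ depends only on $\theta$, and (c) holds.
\end{proof}

\subsection{The sample sets}

Proposition \ref{prop:flat}(c) leaves $\theta R$ entries without an upper bound. To control them, we choose the sample directions from a subspace whose vectors cannot concentrate on few entries.

\begin{thm}\emph{\cite{Kashin}}\label{thm:kashin}
For every $\zeta\in(0,1)$, there is $c_0>0$ such that every $\R^R$ has a subspace $\mathcal K$ of codimension at most $\zeta R$ with $\sum_i|w_i|\geq c_0\sqrt R\,\|w\|$ for all $w\in\mathcal K$.
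\end{thm}

We are ready for the main construction. Its conclusions hold for every sufficiently large survivor set, so they do not require the failures to be random.

\begin{thm}\label{thm:stable}
Let $\eps\in(0,1)$ and let $\Lambda$ be a positive integer. There are $K$ and $n_0$, depending only on $\eps$ and $\Lambda$, with the following property. For every $n\geq n_0$, there are vectors $u^1,\ldots,u^{\Lambda n}$ in the unit ball of $\R^n$ and numbers $\tau_1,\ldots,\tau_{\Lambda n}\in[-1,1]$ such that, for every $T\subseteq\{1,\ldots,\Lambda n\}$:
\begin{itemize}
\item[(a)] if $|T|\geq(1+\eps)n$, then $\|g\|\leq K\big(\sum_{i\in T}(g^\top u^i)^2\big)^{1/2}$ for all $g\in\R^n$;
\item[(b)] if $|T|\geq(3+\eps)n$, then $T$ is $K$-stable for the sample pattern $d^i=\tau_iu^i$.
\end{itemize}
\end{thm}
\begin{proof}
Set $R=4\Lambda n$, $h=\eps n/20$ and $\zeta=h/R=\eps/(80\Lambda)$. Take $c_0$ and $\mathcal K$ from Theorem \ref{thm:kashin}, and set $\theta=\min\{\zeta,c_0^2/4\}$. Choose $n_0$ so that $h\geq1$ and $R\geq12/\theta$, and take $\kappa$ and $W_a$ from Proposition \ref{prop:flat}. Since $\theta R\leq h$, part (c) of that proposition has the following consequence.
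\begin{quote}
$(*)$ If $w\in W_a$ and $|w_i|\leq y$ for more than $a+h$ indices, then $|w_i|\leq\kappa y$ for all but at most $\theta R$ indices.
\end{quote}

We first choose the directions. The space $W_{n+2h}\cap\mathcal K$ has dimension at least $n$. Form an $R\times n$ matrix with orthonormal columns in this space, and let $(u^1)^\top,\ldots,(u^R)^\top$ be its rows. Then $\|u^i\|\leq1$. For $g\in\R^n$, the vector $w=(g^\top u^i)_i$ lies in $W_{n+2h}\cap\mathcal K$ and has norm $\|g\|$. Suppose that $|w_i|\leq y$ for more than $n+3h$ indices. By $(*)$ and the Cauchy--Schwarz inequality,
\[
c_0\sqrt R\,\|g\|\leq\sum_i|w_i|\leq R\kappa y+\sqrt{\theta R}\,\|g\|\leq R\kappa y+\frac{c_0}{2}\sqrt R\,\|g\|.
\]
We have shown that
\begin{equation}\label{eq:quantile}
|g^\top u^i|\leq y\text{ for more than }n+3h\text{ indices}\quad\Longrightarrow\quad\|g\|\leq\frac{2\kappa\sqrt R}{c_0}\,y.
\end{equation}

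Next, we choose the step lengths. Fix a set $Z$ of $\lceil n+5h\rceil$ indices. Since $\dim W_{n+7h}\geq n+6h>|Z|$, some nonzero $\tau\in W_{n+7h}$ vanishes on $Z$. By Proposition \ref{prop:flat}(c), we can rescale $\tau$ so that
\begin{equation}\label{eq:tau}
1/\kappa\leq|\tau_i|\leq1
\end{equation}
for at least $R-n-9h\geq\Lambda n$ indices. We renumber the coordinates so that \eqref{eq:tau} holds for $i=1,\ldots,\Lambda n$. Set $K=2\kappa^3/(c_0\sqrt\zeta)$.

To prove (a), let $\sigma^2=\sum_{i\in T}(g^\top u^i)^2$. At most $h$ indices of $T$ have $|g^\top u^i|>\sigma/\sqrt h$, and $|T|\geq n+20h$. By \eqref{eq:quantile}, $\|g\|\leq2\kappa\sigma/(c_0\sqrt\zeta)\leq K\sigma$.

To prove (b), let $P(x)=g^\top x+Q(x)$ and $\sigma^2=\sum_{i\in T}P(d^i)^2$. Define
\[
w_i=g^\top u^i+\tau_iQ(u^i),\qquad i=1,\ldots,R.
\]
Since $(n+7h)+2(n+2h)=3n+11h<R$, Proposition \ref{prop:flat}(a) gives $w\in W_{3n+11h}$. For $i\in T$, we have $w_i=P(d^i)/\tau_i$. By \eqref{eq:tau}, the bound $|w_i|\leq\kappa\sigma/\sqrt h$ holds for at least $|T|-h\geq3n+19h$ indices. By $(*)$, the bound $|w_i|\leq\kappa^2\sigma/\sqrt h$ holds for all but at most $h$ of the $R$ indices. On $Z$, we have $w_i=g^\top u^i$. Hence, $|g^\top u^i|\leq\kappa^2\sigma/\sqrt h$ for at least $n+4h$ indices, and \eqref{eq:quantile} gives $\|g\|\leq K\sigma$.
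\end{proof}

\section{The sharp threshold}\label{sec:main}

We now combine the two previous sections. By Proposition \ref{prop:error}(c), the event in part (a) below is necessary for any technique to approximate the whole gradient with error $O(\Delta^2)$.

\begin{thm}\label{thm:main}
Let $q,\eps\in(0,1)$ and let the survivor set $T$ be $q$-random.
\begin{itemize}
\item[(a)] For every $n$ and every sample pattern in $\R^n$ with $N\leq(1-\eps)n/\gamma(q)$ points,
\[
\Pr[\uu(T)=\R^n]\leq\exp\big(-2\eps^2\gamma(q)n\big).
\]
\item[(b)] There are positive constants $K$, $c$ and $n_0$, depending only on $q$ and $\eps$, with the following property. For every $n\geq n_0$, there is a sample pattern in $\R^n$ with $N\leq(1+\eps)n/\gamma(q)$ points for which $T$ is $K$-stable with probability at least $1-e^{-cn}$. On this event, simultaneously for all $f$, $\Delta$ and $\eta$ as in Section \ref{sec:prel},
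\begin{equation}\label{eq:final}
\|\nabla^pf(T)-\nabla f(x^0)\|\leq K\sqrt N\Big(\frac{L\Delta^2}{6}+\frac{2\eta}{\Delta}\Big).
\end{equation}
\end{itemize}
\end{thm}
\begin{proof}
Part (a) is Theorem \ref{thm:converse} with $t=n-\gamma N\geq\eps n$. In part (b), the bound \eqref{eq:final} follows from stability by Proposition \ref{prop:error}. To construct the pattern, apply Theorem \ref{thm:stable} with $\eps/2$ in place of $\eps$ and with $\Lambda=\lceil2/\gamma\rceil$. Denote the resulting constant by $K'$.

Suppose that $\gamma=q/3$. Take the first $N=\lfloor3(1+\eps)n/q\rfloor$ points $\tau_iu^i$. The mean of $|T|$ is at least $3(1+\eps)n-1$. By McDiarmid's inequality, for large $n$ we have $|T|\geq(3+\eps/2)n$ with probability at least $1-e^{-cn}$. Theorem \ref{thm:stable}(b) then shows that $T$ is $K'$-stable.

Suppose that $\gamma=\pi_m/m$ with $m\in\{2,3,4\}$. Take the first $\lfloor(1+\eps)n/\pi_m\rfloor$ directions $u^i$. For each of them, include the $m$ points $tu^i$, where $t$ runs over the first $m$ of the numbers $1,-1,\frac12,-\frac12$. Each direction keeps at least two points with probability $\pi_m$, independently of the others. For large $n$, at least $(1+\eps/2)n$ directions do so with probability at least $1-e^{-cn}$. If $su^i$ and $tu^i$ survive, then every $P(x)=g^\top x+Q(x)$ satisfies
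\[
|g^\top u^i|=\left|\frac{t^2P(su^i)-s^2P(tu^i)}{st(t-s)}\right|\leq5\big(P(su^i)^2+P(tu^i)^2\big)^{1/2}.
\]
By Theorem \ref{thm:stable}(a), $T$ is $5K'$-stable.
\end{proof}

Since $N=O(n)$, the bound \eqref{eq:final} has the same order in $n$ as the smallest possible value of \eqref{eq:HJP}. Part (a) also holds for a random pattern that is independent of the failures, by conditioning on the pattern. The assumption that $f(x^0)$ is known does not affect the threshold, because $\lceil\eps n\rceil$ copies of $x^0$ can be added to the batch.

\begin{cor}\label{cor:gcsg}
Let $T$ be $q$-random. Consider patterns made of opposite pairs, with the GCSG computed from the pairs in which both evaluations succeed. This technique attains the threshold of Theorem \ref{thm:main} if and only if $q\geq3/4$. In that case, it does so with the error bound \eqref{eq:final}.
\end{cor}
\begin{proof}
If $q\geq3/4$, then we may take $m=2$ in the proof above. By Theorem \ref{thm:stable}(a), the matrix of directions of the surviving pairs has rank $n$ and a pseudoinverse of norm at most $K'$, with probability at least $1-e^{-cn}$. Each centred difference quotient has error at most $L\Delta^2/6+\eta/\Delta$, which gives \eqref{eq:final}.

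Conversely, the technique needs at least $n$ surviving pairs, and their number has law $\Bin(N/2,q^2)$. Its probability of success therefore tends to zero when $N\leq(1-\eps)2n/q^2$. If $q<3/4$, then $2/q^2>3/\pi_3\geq1/\gamma$.
\end{proof}

Our last result concerns sample points that are drawn independently from one distribution, with no failures. If the distribution has a density, then any $n(n+1)/2$ of the matrices $d^i(d^i)^\top$ are almost surely linearly independent, so $\uu(T)=\R^n$ requires at least $n(n+3)/2$ points. The best distributions need about $3n$.

\begin{cor}\label{cor:iid}
Let $\eps\in(0,1)$. There are positive constants $K$, $c$ and $n_0$, depending only on $\eps$, such that the following hold for $n\geq n_0$. Draw $d^1,\ldots,d^m$ independently from a distribution on the unit ball of $\R^n$, and let $T=\{1,\ldots,m\}$.
\begin{itemize}
\item[(a)] For every distribution, if $m\leq(3-\eps)n$, then $\Pr[\uu(T)=\R^n]\leq e^{-cn}$.
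\item[(b)] For some distribution, if $m\geq(3+\eps)n$, then $T$ is $K$-stable with probability at least $1-e^{-cn}$.
\end{itemize}
\end{cor}
\begin{proof}
Let $a_j$ be the expected dimension of the recoverable subspace of $j$ draws. By \eqref{eq:lip}, $|a_j-a_m|\leq|j-m|$. Apply Theorem \ref{thm:converse} to a pattern of $3m$ draws with $q=1/3$, for which $\gamma=1/9$. This gives $\E a_Y\leq m/3$, where $Y\sim\Bin(3m,1/3)$. Hence,
\[
a_m\leq m/3+\E|Y-m|\leq m/3+\sqrt m.
\]
If $m\leq(3-\eps)n$ and $n$ is large, then $a_m\leq(1-\eps/4)n$. By \eqref{eq:lip}, replacing one draw changes the dimension by at most $1$. McDiarmid's inequality gives (a).

For (b), apply Theorem \ref{thm:stable} with $\eps/2$ and $\Lambda=\lceil64/\eps\rceil$, and draw $\tau_iu^i$ with a uniform index $i$. It suffices to treat $m=\lceil(3+\eps)n\rceil\leq4n$. Each draw repeats an earlier index with conditional probability at most $4/\Lambda$. The number of repeats is thus stochastically dominated by $\Bin(4n,4/\Lambda)$, whose mean is at most $\eps n/4$. With probability at least $1-e^{-cn}$, at least $(3+\eps/2)n$ distinct indices appear, and Theorem \ref{thm:stable}(b) applies.
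\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the asymptotic size of a single batch that yields a second-order gradient when evaluations fail independently with a fixed probability. The overdetermined GCSG is optimal up to a failure probability of $1/4$, and three other geometries take over beyond it. The threshold never exceeds $3n/q$, whereas repeating each evaluation of a centred set until it succeeds costs $2n/q$ evaluations on average. Working in one batch therefore costs asymptotically at most a factor $3/2$ more than retrying. In every regime, the threshold can be approached with an error bound of the same order in $n$ as in the failure-free case.

The constant $K$ produced by Section \ref{sec:stable} is very large, and the construction uses a subspace that is not explicit. Finding explicit sample sets with moderate constants in the last regime is a natural next step. It would also be valuable to find the thresholds for higher orders of accuracy, for Hessians, and for a fixed number of batches greater than one.

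\begin{thebibliography}{99}

\bibitem{AH} C.~Audet and W.~Hare. \emph{Derivative-Free and Blackbox Optimization}. Springer, 2017.

\bibitem{BP} B.~Bartan and M.~Pilanci. Distributed black-box optimization via error correcting codes. arXiv:1907.05984, 2019.

\bibitem{Buser} P.~Buser. Cubic graphs and the first eigenvalue of a Riemann surface. \emph{Math. Z.}, 162:87--99, 1978.

\bibitem{CC} H.~Chen and R.~Cramer. Algebraic geometric secret sharing schemes and secure multi-party computations over small fields. In \emph{Advances in Cryptology, CRYPTO 2006}, pages 521--536. Springer, 2006.

\bibitem{Choro} K.~Choromanski, A.~Pacchiano, J.~Parker-Holder, Y.~Tang, D.~Jain, Y.~Yang, A.~Iscen, J.~Hsu and V.~Sindhwani. Provably robust blackbox optimization for reinforcement learning. arXiv:1903.02993, 2019.

\bibitem{CSV} A.~R. Conn, K.~Scheinberg and L.~N. Vicente. \emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.

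\bibitem{Crapo} H.~H. Crapo. The Tutte polynomial. \emph{Aequationes Math.}, 3:211--229, 1969.

\bibitem{FC} M.~Fahim and V.~R. Cadambe. Numerically stable polynomially coded computing. \emph{IEEE Trans. Inform. Theory}, 67:2758--2785, 2021.

\bibitem{FS} C.~Fefferman and E.~M. Stein. $H^p$ spaces of several variables. \emph{Acta Math.}, 129:137--193, 1972.

\bibitem{Forster} O.~Forster. \emph{Lectures on Riemann Surfaces}. Springer, 1981.

\bibitem{Goppa} V.~D. Goppa. Codes on algebraic curves. \emph{Dokl. Akad. Nauk SSSR}, 259:1289--1290, 1981.

\bibitem{HJP} W.~Hare, G.~Jarry-Bolduc and C.~Planiden. Error bounds for overdetermined and underdetermined generalized centred simplex gradients. \emph{IMA J. Numer. Anal.}, 42:744--770, 2022. arXiv:2006.00742.

\bibitem{Kashin} B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41:334--351, 1977.

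\bibitem{Kelley} C.~T. Kelley. \emph{Iterative Methods for Optimization}. SIAM, 1999.

\bibitem{LR} F.~Liu and L.~Roberts. Robust estimators for stochastic model-based derivative-free optimization. arXiv:2611.31853, 2026.

\bibitem{MSS} A.~W. Marcus, D.~A. Spielman and N.~Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.}, 182:307--325, 2015.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{MZ} D.~Mirandola and G.~Z\'emor. Critical pairs for the product Singleton bound. \emph{IEEE Trans. Inform. Theory}, 61:4928--4937, 2015. Numbering as in arXiv:1501.06419.

\bibitem{Pan} V.~Y. Pan. How bad are Vandermonde matrices? \emph{SIAM J. Matrix Anal. Appl.}, 37:676--694, 2016.

\bibitem{YY} P.~C. Yang and S.-T. Yau. Eigenvalues of the Laplacian of compact Riemann surfaces and minimal submanifolds. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.}, 7:55--63, 1980.

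\bibitem{LCC} Q.~Yu, S.~Li, N.~Raviv, S.~M.~M. Kalan, M.~Soltanolkotabi and A.~S. Avestimehr. Lagrange coded computing: optimal design for resiliency, security, and privacy. In \emph{Proceedings of AISTATS}, pages 1215--1225, 2019.

\end{thebibliography}
\end{document}
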